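# The Bit Complexity of Partially Learned Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits must a language model hold to reach a given loss on factual data? For their dataset bioD of random (name, attribute, value) tuples, Allen-Zhu and Li proved a lower bound that is asymptotically tight for a perfect model. We prove a stronger lower bound and a matching construction. Together they determine the answer **at every loss level and for all dataset parameters**, up to 3.45 bits per distinct word in the data plus a logarithmic term. The lower bound also holds with high probability for a single training run.

In two regimes the answer is sharper.

- If values are predicted at least as well as by guessing among the legal words, only the logarithmic gap remains.
- If the sets of legal words are large and names far outnumber their size, the optimum has a closed form, and the gap per word is $o(1)$.

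## 1 Introduction

Measuring knowledge in bits per parameter requires a rule that converts losses into bits. Allen-Zhu and Li [1] gave such a rule for the following data. There are $N$ names, drawn from $N_0$ candidates, and $K$ attributes. Each value has $C$ chunks. The chunks of an attribute come from a hidden *diversity set* of $D$ strings, drawn from $V=T^L$ candidates.

Let $\ell_0,\ell_1,\ell_2$ be a model's expected cross-entropy losses on names, first chunks and whole values. Their main theorem [1, Theorem 3.2] states that if $N\ge\Omega(D\log N)$, the set $\mathcal W$ of possible weights satisfies

$$\log|\mathcal W|\ \ge\ N\log\frac{N_0-N}{e^{\ell_0}}+NK\log\frac{D^C}{e^{\ell_2}}+KD\log\frac{V-D}{De^{(1+o(1))\ell_1}}-o(KD).\tag{1.1}$$

For a perfect model, this asymptotically matches the description length of the data. But a model whose capacity is exhausted is not perfect. *What is the true number of bits needed at a given triple of losses?*

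**Earlier work.** For independent symbols under logarithmic loss, the answer is classical: entropy minus total loss [5]. Recent work on language models gives tight tradeoffs for independent uniform values, under logarithmic loss [14] and zero-one loss [15]. Guo and Li [12] prove a rate-distortion theorem for membership testing, extending filter bounds that go back to [3]. Gu et al. [11] describe capacity allocation as a knapsack problem, and [13, 16] measure memorization in information terms. For dependent sources, the Gray–Wyner theorem [10] expresses a related tradeoff as an optimization over auxiliary random variables.

To our knowledge, none of these works evaluates the tradeoff when values depend on one another through hidden sets. The dependence matters because storing one word improves every answer that contains it. Entropy minus loss remains a valid bound, but it can be vacuous.

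**Our results.**

- SECTION 3: BIT COMPLEXITY LOWER BOUND.
  - RESULT 1: We prove an explicit lower bound with no error term and no condition on the parameters. It also has a single-run version.
- SECTION 4: BIT COMPLEXITY UPPER BOUND.
  - RESULT 2: On every dataset and at all losses, the bound is attained up to 3.45 bits per distinct word and a logarithmic term. When values are predicted well, the per-word gap disappears.
- SECTION 5: LOSS VS BIT COMPLEXITY FOR LARGE $N$.
  - RESULT 3: For $D\to\infty$ and $N\gg D\log^3V$, we replace (1.1) by a three-term *equality*, with error $o(KD)$ plus a logarithmic term.

*Example.* Take $C=1$, $N=V=D^2$ and $N_0=N^2$. Let $\ell_0=\log N_0$ and $\ell_1=\ell_2=\frac32\log D$. For large $D$, both (1.1) and entropy minus loss are negative. Result 3 shows that the optimum is $(\frac12+o(1))KD\log_2D$ bits, which is half of the information in the diversity sets.

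*Remark* 1.1. As in (1.1), a model is any generator with finitely many parameter settings. Our constructions show that the conversion from losses to bits is optimal in this generality. They make no claim about transformers or about running time.

## 2 Preliminaries

Logarithms are natural, so dividing by $\log2$ gives bits. For real $s\ge k$, write $(s)_k=s(s-1)\cdots(s-k+1)$ and $\binom sk=(s)_k/k!$. Write $x_+=\max\{x,0\}$, and let $h$ be the binary entropy. We use $0\cdot\infty=0$ and $0^0=1$. Constants in $O(\cdot)$ are absolute.

### 2.1 Knowledge

**Definition 2.1** (bioD [1]). *Fix a set $\mathcal N_0$ of $N_0\ge N$ names, a set $\mathcal A$ of $K$ attributes, and $V\ge D$ strings, identified with $[V]$. A dataset $\mathcal Z=\{(n,a,v^\star(n,a))\}$ is produced by independent uniform choices of:*

1. *an $N$-subset $\mathcal N\subseteq\mathcal N_0$;*
2. *a $D$-subset $\mathcal D_a\subseteq[V]$ for each $a\in\mathcal A$;*
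3. *a value $v^\star(n,a)\in\mathcal D_a^C$ for each $n\in\mathcal N$ and $a\in\mathcal A$.*

A *word* of $\mathcal Z$ is a pair $w=(a,y)$ such that $y$ occurs as a chunk of some value of attribute $a$. Let $m_w\ge1$ count the names whose $a$-value contains $y$. Let $m^1_w\le m_w$ count those whose $a$-value begins with $y$. Let $J_a$ be the number of words of attribute $a$, and put $J=\sum_aJ_a\le K\min\{D,NC\}$ and $\bar J=\mathbb EJ$.

Let $\kappa=D(1-(1-1/D)^C)$ be the expected number of distinct chunks in one value. Finally, set

$$Q=\lfloor V/D\rfloor,\qquad\Lambda=\log Q,\qquad M=2N_0KCV.$$

### 2.2 Models and Losses

A *model* is a finite set $\mathcal W$, fixed before the data are drawn. Each $W\in\mathcal W$ generates a name $n$ with probability $q_W(n)$. Given $(n,a)$, it generates a value $v$ with probability $q_W(v\mid n,a)$, and its first chunk is $y$ with probability $q^1_W(y\mid n,a)$. These probabilities may sum to less than one. *Training* is any map $\mathcal Z\mapsto W$, possibly randomized.

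The three losses of [1] form the vector

$$\mathbf{loss}(W,\mathcal Z)=\Big(\mathop{\mathbb E}_{n}\log\frac1{q_W(n)},\ \ \mathop{\mathbb E}_{n,a}\log\frac1{q^1_W(v_1^\star(n,a)\mid n,a)},\ \ \mathop{\mathbb E}_{n,a}\log\frac1{q_W(v^\star(n,a)\mid n,a)}\Big),$$

where $n\in\mathcal N$ and $a\in\mathcal A$ are uniform. A *target* is a finite triple $\ell=(\ell_0,\ell_1,\ell_2)$ with $\ell_0\ge\log N$ and $\ell_1,\ell_2\ge0$. Actual losses always obey these inequalities. We compare triples coordinatewise, and write

$$x_1=\ell_1-\log D,\qquad x_2=\ell_2-C\log D.$$

Thus $x_1=x_2=0$ for a model that knows each $\mathcal D_a$ and guesses uniformly from it.

## 3 Bit Complexity Lower Bound

**Definition 3.1.** *For $(\alpha,\beta)$ in the triangle $\triangle=\{\alpha,\beta\ge0,\ \alpha+\beta\le1\}$, let*

$$\begin{aligned}
\mathsf{name}(\ell_0)&=\log\binom{N_0}{N}-\log\binom{\min\{e^{\ell_0},N_0\}}{N},\\
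G_{\mathcal Z}(\alpha,\beta;\ell)&=\Lambda\sum_w\min\{1,\ \alpha m_w^1+\beta m_w\}-NK(\alpha x_1+\beta x_2),\\
G^\circ_{\mathcal Z}(\ell)&=\sum_a\log\frac{(V)_{J_a}}{(D)_{J_a}}-NKx_2.
\end{aligned}$$

*Define*

$$\Phi_{\mathcal Z}(\ell)=\mathsf{name}(\ell_0)+\max_{(\alpha,\beta)\in\triangle}G_{\mathcal Z}(\alpha,\beta;\ell),\qquad\Phi^\circ_{\mathcal Z}(\ell)=\mathsf{name}(\ell_0)+G^\circ_{\mathcal Z}(\ell).$$

*Define $\Phi(\ell)$ and $\Phi^\circ(\ell)$ in the same way, using $\mathbb E_{\mathcal Z}G_{\mathcal Z}$ and $\mathbb E_{\mathcal Z}G^\circ_{\mathcal Z}$.*

The quantity $G^\circ$ is the classical entropy-minus-loss bound, evaluated on bioD. The family $G$ is the new ingredient.

**Theorem 3.2** (bit complexity lower bound). *The following hold for all parameters and every model.*

*(a) If a training map has expected losses at most $\ell$, then*

$$\log|\mathcal W|\ge\max\{\Phi(\ell),\Phi^\circ(\ell)\}.$$

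*(b) Let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal Z$, every $W\in\mathcal W$ satisfies, with $\ell=\mathbf{loss}(W,\mathcal Z)$,*

$$\log|\mathcal W|\ge\max\{\Phi_{\mathcal Z}(\ell),\Phi^\circ_{\mathcal Z}(\ell)\}-\log(1/\delta)-O(\log M).$$

*Remark* 3.3 (comparison with (1.1)). We have $\mathsf{name}(\ell_0)\ge N\log(N_0/e^{\ell_0})$. Also $(V)_{J_a}/(D)_{J_a}\ge\binom VDV^{-(D-J_a)}$ and $\mathbb E[D-J_a]\le De^{-NC/D}$. Hence

$$\mathbb EG^\circ_{\mathcal Z}(\ell)\ge NK\log\frac{D^C}{e^{\ell_2}}+K\log\binom VD-KDe^{-NC/D}\log V.\tag{3.1}$$

The last term accounts for strings that never occur in the data. It is $o(KD)$ if, for instance, $N\ge D\log N$ and $\log V=o(N)$. In that case part (a) implies (1.1), even without its penalty for $\ell_1$.

*Remark* 3.4 (why a single run). Capacity experiments use one dataset, while (1.1) concerns an average over datasets. Part (b) turns one measurement into a certificate, however the checkpoint was selected.

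*Remark* 3.5 (why a minimum). Think of $\alpha$ and $\beta$ as prices for the two value losses. Storing a word costs about $\Lambda$. Skipping it adds loss worth about $\Lambda(\alpha m^1_w+\beta m_w)$. The theorem says that no joint encoding beats the cheaper option for each word.

**Proof difficulties.** We would like to treat the $D$ strings as independent coordinates and apply a fractional covering inequality. But the model outputs strings, not coordinate labels, and its predictions may depend on the name. Losing even a constant per value would cost order $NK$, far more than the term we want. We therefore condition on a random perfect hash of $\mathcal D_a$. This makes the strings independent and lets each string reveal its own label. The proof is in Appendix A.

## 4 Bit Complexity Upper Bound

Let $\gamma=\log(2e(1+1/Q))$. In bits, $\gamma$ is always below $3.45$, and it is below $2.5$ once $V\ge25D$.

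**Theorem 4.1** (matching upper bound). *For all parameters and every $B\ge0$, there is a model with $\log|\mathcal W|\le B+O(\log M)$ and the following property. For every dataset $\mathcal Z$ and target $\ell$, some $W\in\mathcal W$ has $\mathbf{loss}(W,\mathcal Z)\le\ell$, provided that either*

*(i) $\Phi_{\mathcal Z}(\ell)+\gamma J\le B$; or*

*(ii) $\Phi^\circ_{\mathcal Z}(\ell)\le B$ and $x_2\le\min\{0,x_1\}$.*

So Theorem 3.2(b) is tight up to $\gamma J+O(\log(M/\delta))$ at every target. The loss condition in (ii) says that the whole value, and also the later chunks given the first, are predicted at least as well as by guessing from $\mathcal D_a$. Under it, the gap is only $O(\log(M/\delta))$.

**Corollary 4.2** (fixed target). *Fix $\ell$ and $\delta\in(0,1)$, and let $t=\log(M/\delta)$. Some model and training map achieve losses at most $\ell$ with probability at least $1-\delta$, and*

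$$\log|\mathcal W|\le\Phi(\ell)+\gamma\bar J+O\Big((1+\Lambda)\big(\sqrt{\bar Jt}+t\big)\Big).$$

*Their expected losses are at most $\ell+\delta\cdot(\log N_0,\log V,C\log V)$.*

*Remark* 4.3 (when the gap is negligible). A model that stores nothing has $x_2\ge\kappa\Lambda$, by Theorem 3.2(a) with $\alpha=0$ and $\beta=1/N$. Suppose instead that $x_2\le(1-\varepsilon)\kappa\Lambda$ for a fixed $\varepsilon\in(0,1)$.

The number of values containing a given member of $\mathcal D_a$ is binomial, with mean $\mu=N\kappa/D$ and second moment at most $\mu(1+\mu)$. Take $\alpha=0$ and $\beta=\varepsilon/(1+\mu)$. Using $\min\{1,b\}\ge b-b^2/4$ and $\bar J\le KD\min\{1,\mu\}$, we get

$$\Phi(\ell)\ge\tfrac34\varepsilon^2\Lambda KD\frac{\mu}{1+\mu}\ge\tfrac38\varepsilon^2\Lambda\bar J.$$

Thus the bound in Corollary 4.2 is $(1+o(1))\Phi(\ell)$ whenever $V/D\to\infty$ and $\bar J/t\to\infty$. No other relation among $N$, $C$ and $D$ is needed.

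## 5 Loss vs Bit Complexity for Large $N$

When every word is frequent, the constant per word can be determined too. Let $\mathsf{OPT}(\ell)$ be the least $\log|\mathcal W|$ over models and training maps with expected losses at most $\ell$. Let $k$ be the number of distinct results among $C$ independent uniform draws from $[D]$, and define

$$\psi(s)=\mathop{\mathbb E}_k\log\frac{(s)_k}{(D)_k}\qquad(s\ge D).$$

This is the value of $x_2$ for a model that knows only a list of $s$ strings containing $\mathcal D_a$. Let $s^\star$ be the largest real $s\in[D,V]$ with $\log(s/D)\le x_1$ and $\psi(s)\le x_2$. If there is none, let $s^\star=D$.

**Theorem 5.1** (closed form). *Suppose $D\to\infty$ and $N/(D\log^3V)\to\infty$. Then, uniformly in $N_0$, $K$, $C$ and the target $\ell$,*

$$\mathsf{OPT}(\ell)=\mathsf{name}(\ell_0)+\underbrace{NK\max\{0,-x_1,-x_2\}}_{\text{value}}+\underbrace{K\log\frac{\binom VD}{\binom{s^\star}D}}_{\text{diversity}}\ \pm o(KD)\pm O(\log M).$$

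*Remark* 5.2 (order of storage). Take $C=1$ and $\ell_1=\ell_2$. As the loss falls from $\log V$ to $\log D$, the optimum is attained by shrinking lists of legal strings and storing no name-value associations. Below $\log D$, the diversity sets are paid for in full, and each further unit of loss costs $NK$.

Theorem 4.1 and Corollary 4.2 are proved in Appendix B, and Theorem 5.1 in Appendix C.

## 6 Conclusion

We determined the bit complexity of bioD at all losses, up to a constant per distinct word and a logarithmic term. Two questions remain open. One is the exact constant per word outside the regimes of Theorems 4.1(ii) and 5.1. The other is how closely trained networks follow the optimal curve.

# Appendix

## A Proof of Theorem 3.2

We use two known inequalities and include their short proofs. The first is Finner's generalized Hölder inequality [7], in the counting form found in [9].

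**Lemma A.1.** *Let $y$ range over a product of finite sets $\mathcal B_1\times\dots\times\mathcal B_D$. Let $\varphi_i\ge0$ be functions of $y_{S_i}$, where $S_i\subseteq[D]$. Let $\theta_i\ge0$ satisfy $\sum_{i:j\in S_i}\theta_i\ge1$ for every $j$. Then*

$$\sum_y\prod_i\varphi_i(y_{S_i})^{\theta_i}\le\prod_i\Big(\sum_{y_{S_i}}\varphi_i(y_{S_i})\Big)^{\theta_i}.$$

*Proof.* First consider functions of one common coordinate, with $\theta=\sum_i\theta_i\ge1$. Discarding trivial cases, normalize each to have sum one. Then $\prod_i\varphi_i^{\theta_i}\le\prod_i\varphi_i^{\theta_i/\theta}\le\sum_i(\theta_i/\theta)\varphi_i$, which sums to one. In general, sum out one coordinate at a time, applying this to the factors that contain it. □

The second is the entropic Kruskal–Katona inequality of Chao and Yu [4]. The mixing argument is theirs.

**Lemma A.2.** *Let $S$ be a random $d$-subset of a finite set, and define $s\ge d$ by $H(S)=\log\binom sd$. For $1\le k\le d$, a uniformly random $k$-subset of $S$ has entropy at least $\log\binom sk$.*

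*Proof.* List $S$ in uniformly random order as $X_1,\dots,X_d$, and put $\sigma_i=\exp H(X_i\mid X_{<i})$. For $i<d$, use an independent coin to set $Y=X_i$ with probability $p=1/(1+\sigma_{i+1})$, and $Y=X_{i+1}$ otherwise. Then $(X_{<i},Y)$ has the law of $X_{\le i}$, and $(X_i,Y)$ determines the coin. Therefore

$$\log\sigma_i=H(Y\mid X_{<i})\ge H(Y\mid X_{\le i})=h(p)+(1-p)\log\sigma_{i+1}=\log(1+\sigma_{i+1}).$$

So $\sigma_i+i$ is nonincreasing. Among the terms $\log(\sigma_i/(s-i+1))$, the nonnegative ones therefore come first. Their total is zero, so every partial sum is nonnegative. This gives $H(X_{\le k})\ge\log(s)_k$. Subtract $\log k!$. □

The next lemma is the main step.

**Lemma A.3.** *Fix $W$, $\mathcal N$ and $(\alpha,\beta)\in\triangle$. Let $G$ be either $G_{\mathcal Z}(\alpha,\beta;\ell)$ or $G^\circ_{\mathcal Z}(\ell)$, evaluated at $\ell=\mathbf{loss}(W,\mathcal Z)$. Then $\mathbb E_{\mathcal Z}[e^G\mid\mathcal N]\le1$.*

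*Proof.* In both cases $e^G$ is a product of independent factors, one per attribute. So assume $K=1$. Write $q_n$, $q_n^1$ and $v_n$ for the predictions and the true value of name $n$.

A given table of values with $J$ distinct strings has probability $D^{-NC}(D)_J/(V)_J$. Multiplying this by $e^{G^\circ}$ gives $\prod_nq_n(v_n)$, whose sum over tables is at most one. This settles $G^\circ$.

For $G_{\mathcal Z}$, generate the data in three steps.

1. Choose disjoint *blocks* $\mathcal B_1,\dots,\mathcal B_D\subseteq[V]$, each of size $Q$, uniformly at random.
2. For each name, choose an independent uniform index vector $\mathbf j_n\in[D]^C$.
3. Choose independent uniform $y_j\in\mathcal B_j$, and set $v_n=(y_{j_{n,1}},\dots,y_{j_{n,C}})$.

By symmetry, $(y_1,\dots,y_D)$ is a uniform tuple of distinct strings, so the data have the correct law. Condition on the blocks and define

$$\bar q_n(\mathbf j)=q_n(\mathcal B_{j_1}\times\dots\times\mathcal B_{j_C}),\qquad\bar q^1_n(j)=q^1_n(\mathcal B_j).$$

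Since the blocks are disjoint, each of these has total mass at most one.

Now also condition on the indices. Put

$$b_j=\alpha\,|\{n:j_{n,1}=j\}|+\beta\,|\{n:j\text{ occurs in }\mathbf j_n\}|,\qquad f=\sum_{j=1}^D\min\{1,b_j\}.$$

Unused indices contribute zero to $f$, so

$$e^G=Q^f\prod_n\big(Dq_n^1(v_{n,1})\big)^\alpha\big(D^Cq_n(v_n)\big)^\beta.$$

Apply Lemma A.1 to the following functions of $y$:

- each $q^1_n(v_{n,1})$, with exponent $\alpha$; its sum is $\bar q_n^1(j_{n,1})$;
- each $q_n(v_n)$, with exponent $\beta$; its sum over the coordinates in $\mathbf j_n$ is at most $\bar q_n(\mathbf j_n)$;
- the constant $1$ on each $\mathcal B_j$, with exponent $1-\min\{1,b_j\}$; its sum is $Q$.

Every coordinate receives total exponent at least one. The constants contribute $Q^{D-f}$. Dividing by the number $Q^D$ of choices of $y$ gives

$$\mathop{\mathbb E}_ye^G\le\prod_n\big(D\bar q_n^1(j_{n,1})\big)^\alpha\big(D^C\bar q_n(\mathbf j_n)\big)^\beta.$$

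Finally, average over the indices. The factors are independent. By weighted AM-GM, the $n$-th factor is at most

$$\alpha D\bar q^1_n(j_{n,1})+\beta D^C\bar q_n(\mathbf j_n)+1-\alpha-\beta,$$

which has mean at most one. □

### A.1 Warmup: Names Only

Let $S$ be any random $N$-subset of $\mathcal N_0$. Suppose a fixed $q$ has expected name loss at most $\lambda$ on $S$. By Gibbs' inequality, a uniform element of $S$ has entropy at most $\lambda$. Lemma A.2 with $k=1$ then gives

$$H(S)\le\log\binom{e^\lambda}{N}.\tag{A.1}$$

The right side is increasing and concave for $\lambda\ge\log N$, because each $\log(e^\lambda-i)$ with $0\le i<N$ is.

### A.2 Main Proof

For part (a), start from $\log|\mathcal W|\ge H(W)=I(\mathcal N;W)+H(W\mid\mathcal N)$.

**Name part.** Apply (A.1) conditionally on each value of $W$, and then apply Jensen's inequality. This gives $H(\mathcal N\mid W)\le\log\binom{e^{\ell_0}}N$. Since mutual information is also nonnegative,

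$$I(\mathcal N;W)\ge\mathsf{name}(\ell_0).\tag{A.2}$$

**Value and diversity part.** Let $G(W,\mathcal Z)$ be either quantity in Lemma A.3. Let $p(\cdot\mid\mathcal N)$ be the conditional law of the trained weights. Then

$$\mathbb E\big[p(W\mid\mathcal N)\,e^{G(W,\mathcal Z)}\big]\le\mathop{\mathbb E}_{\mathcal Z}\sum_{W'\in\mathcal W}p(W'\mid\mathcal N)\,e^{G(W',\mathcal Z)}\le1.$$

Jensen's inequality gives $\mathbb EG\le H(W\mid\mathcal N)$. Both quantities are affine and nonincreasing in the losses, with nonrandom slopes. Hence

$$H(W\mid\mathcal N)\ge\max\Big\{\max_\triangle\mathbb EG_{\mathcal Z}(\alpha,\beta;\ell),\ \mathbb EG^\circ_{\mathcal Z}(\ell)\Big\}.\tag{A.3}$$

Adding (A.2) and (A.3) proves (a).

**Single run.** Fix $W$, and let $\xi(\mathcal N)$ be $\mathsf{name}(\cdot)$ evaluated at its name loss. For $u>0$, let $\mathcal F=\{\mathcal N:\xi\ge u\}$. If $\mathcal F$ is nonempty, apply (A.1) to a uniform member of $\mathcal F$, with $\lambda$ the largest name loss on $\mathcal F$. This gives $|\mathcal F|\le e^{-u}\binom{N_0}N$.

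Thus $\Pr[\xi\ge u]\le e^{-u}$. Since $0\le\xi\le N_0$, integration gives $\mathbb Ee^\xi\le1+N_0\le M$. By Lemma A.3 and Markov's inequality,

$$\Pr[\xi+G\ge u]\le Me^{-u}.\tag{A.4}$$

Next, round $\alpha$ and $\beta$ down to multiples of $1/M$. Losses are nonnegative, $\sum_wm^1_w=NK$, and $\sum_wm_w\le NKC$. So rounding lowers $G_{\mathcal Z}$ by at most

$$NK(1+C)(\Lambda+\log D)/M\le1.\tag{A.5}$$

Take a union bound in (A.4) over all $W$, covering $G^\circ$ and the at most $(M+1)^2$ grid points. This proves (b). □

## B Proof of Theorem 4.1

The construction remembers a set $\mathcal R$ of words, and the block indices of $r$ chunks. We first choose $\mathcal R$ and $r$.

**Lemma B.1.** *For every $\mathcal Z$ and target $\ell$, there are a set $\mathcal R$ of words and an integer $0\le r\le NKC$ such that*

$$\begin{aligned}(NK-r)_+\log D+\Lambda\sum_{w\notin\mathcal R}m_w^1&\le NK\ell_1,\\ (NKC-r)\log D+\Lambda\sum_{w\notin\mathcal R}m_w&\le NK\ell_2,\end{aligned}\tag{B.1}$$

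*and $|\mathcal R|\Lambda+r\log D\le\max_\triangle G_{\mathcal Z}+2\log V$.*

*Proof.* For $z\in[0,1]^J$, indexed by words, put

$$u_1(z)=\Lambda\sum_wm^1_wz_w-NKx_1,\qquad u_2(z)=\Lambda\sum_wm_wz_w-NKx_2,$$

and $u(z)=\max\{0,u_1(z),u_2(z)\}$. We have $\min\{1,b\}=\min_{z\in[0,1]}(1-z+zb)$. The minimax theorem therefore gives

$$\max_\triangle G_{\mathcal Z}=\min_z\Big[\Lambda\sum_w(1-z_w)+u(z)\Big].\tag{B.2}$$

Among the minimizers, choose $z$ with the least $\sum_wz_w$. We claim that

$$u_1(z)\le NK\log D,\qquad u_2(z)\le NKC\log D.$$

If the first inequality fails, then $u(z)>0$, and some $w$ has $m^1_wz_w>0$ because $\ell_1\ge0$. Lowering $z_w$ by a small $\varepsilon$ lowers $u_1$, $u_2$ and hence $u$ by at least $\Lambda\varepsilon$. The objective does not increase, which contradicts the choice of $z$. If only the second fails, then $u_2>\max\{0,u_1\}$ and some $z_w>0$. Lowering that coordinate gives the same contradiction.

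Let $r$ be the least nonnegative integer with $r\log D\ge u(z)$. By the claim, $r\le NKC$ and $\min\{r,NK\}\log D\ge u_1(z)$.

Consider the polytope of $z'\in[0,1]^J$ with $u_i(z')\le u_i(z)$ for $i=1,2$. Choose a vertex $z'$ maximizing $\sum_wz'_w$. It has at most two fractional coordinates. Let $\mathcal R=\{w:z'_w<1\}$. Then $|\mathcal R|\le\sum_w(1-z_w)+2$, which with (B.2) gives the cost bound. Moreover,

$$\Lambda\sum_{w\notin\mathcal R}m^1_w\le u_1(z)+NKx_1,\qquad\Lambda\sum_{w\notin\mathcal R}m_w\le u_2(z)+NKx_2.$$

Together with the choice of $r$, these give (B.1). □

### B.1 Main Proof

We use random covering. It combines three familiar devices: representing a set by a superset [3], perfect hashing at about $\log_2e$ bits per key [8], and storing values without their keys [6].

**Sketches.** Order the *positions* $(c,n,a)\in[C]\times\mathcal N_0\times\mathcal A$ lexicographically, so that first chunks come first. A *sketch* consists of:

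- a nonempty list $U\subseteq\mathcal N_0$;
- for each attribute, $D$ disjoint blocks of size $Q$ in $[V]$, each with a representative element and a flag, *stored* or *skipped*;
- a table giving each position an index in $[D]$, and a cutoff $\tau\in\{0,\dots,CN_0K\}$.

A sketch generates a name uniformly from $U$. To generate a value for $(n,a)$, it first picks one string from each block of attribute $a$. This is the representative if the block is stored, and a fresh uniform element otherwise. For chunk $c$, it uses the table's index if $(c,n,a)$ is among the first $\tau$ positions, and a fresh uniform index otherwise. It outputs the strings picked from the indexed blocks.

**Fitting.** A sketch *fits* a request $(\mathcal Z,\mathcal R,r,s)$ if:

1. $|U|=s$ and $U\supseteq\mathcal N$;
2. the words of each attribute lie in distinct blocks;
3. each word in $\mathcal R$ is the representative of a stored block, and every other word lies in a skipped block;
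4. exactly $r$ of the first $\tau$ positions have $n\in\mathcal N$, and the table gives the correct block at each of them.

A fitting sketch has name loss $\log s$. It generates a correct value with probability at least $D^{-i}Q^{-i'}$. Here $i$ counts the value's chunks beyond the cutoff, and $i'$ counts its distinct words outside $\mathcal R$. The same holds for the first chunk alone. So the total first-chunk and value losses are at most the left sides of (B.1).

**Probability of fitting.** Draw $|U|$ uniformly from $[N_0]$. Then draw $U$, the blocks, the representatives, the table and the cutoff uniformly. With probability $1/2$, flag every block as stored. Otherwise use independent fair flags.

A given set of $J_a$ strings falls into distinct blocks with probability $(D)_{J_a}Q^{J_a}/(V)_{J_a}$. Therefore

$$\log\frac1{\Pr[\text{fit}]}\le\log\frac{\binom{N_0}N}{\binom sN}+\Delta+|\mathcal R|\Lambda+r\log D+J\log2+O(\log M),\tag{B.3}$$

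where

$$\Delta=\sum_a\log\frac{(V)_{J_a}}{(D)_{J_a}Q^{J_a}}.$$

The term $J\log2$ can be omitted when $\mathcal R$ contains all words.

Take $s=\lfloor\min\{e^{\ell_0},N_0\}\rfloor$. Since $\binom{s+1}N\le(N+1)\binom sN$, the first term of (B.3) is at most $\mathsf{name}(\ell_0)+\log(N+1)$.

In case (i), take $\mathcal R$ and $r$ from Lemma B.1. We have $(D)_{J_a}\ge(D!)^{J_a/D}\ge(D/e)^{J_a}$ and $V<D(Q+1)$. Hence $\Delta+J\log2\le\gamma J$, and (B.3) is at most $\Phi_{\mathcal Z}(\ell)+\gamma J+O(\log M)$.

In case (ii), let $\mathcal R$ contain all words, and let $r$ be the least nonnegative integer with $r\log D\ge-NKx_2$. Then $r\le NKC$, and (B.1) holds because $x_2\le x_1$. Since $x_2\le0$, (B.3) is at most $\Phi^\circ_{\mathcal Z}(\ell)+O(\log M)$.

**Covering.** In both cases, a random sketch fits the request with probability at least $p=e^{-B-O(\log M)}$. The total number of requests is at most

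$$2^{N_0}(2V)^{NKC}(NKC+1)N_0=e^{O(M)}.$$

Draw $\lceil cM/p\rceil$ independent sketches, for a large absolute constant $c$. Each request arising from (i) or (ii) is missed with probability at most $e^{-cM}$. So some draw misses none. Fix such a draw and let $\mathcal W$ index its sketches. This model does not depend on the dataset. □

### B.2 Proof of Corollary 4.2

We use the following inequality from [2]. Let $f\ge0$ be a function of independent variables. Suppose there are functions $f_i$, not depending on the $i$-th variable, with $0\le f-f_i\le1$ and $\sum_i(f-f_i)\le f$. Then, for $u>0$,

$$\Pr[f\ge\mathbb Ef+u]\le\exp\Big(-\frac{u^2}{2\mathbb Ef+2u/3}\Big).$$

Take $f=\sum_w\min\{1,b_w\}$, where $b_w=\alpha m^1_w+\beta m_w$. This is a function of the $NKC$ independent indices in the proof of Lemma A.3. Define $f_i$ by leaving position $i$ blank.

Blanking a position lowers a single $b_w$ by some $d_i\in[0,1]$. The $d_i$ belonging to $w$ sum to at most $b_w$. By concavity, $f-f_i\le(d_i/b_w)\min\{1,b_w\}$. So the hypotheses hold.

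Also $f\le J$, with equality at $(\alpha,\beta)=(0,1)$. Thus, with probability at least $1-\delta$, we have $f\le\mathbb Ef+\rho$ at every grid point, where $\rho=O(\sqrt{\bar Jt}+t)$. By (A.5), on this event

$$\Phi_{\mathcal Z}(\ell)+\gamma J\le\Phi(\ell)+\gamma\bar J+(\Lambda+\gamma)\rho+1.$$

Apply Theorem 4.1(i) with the right side as $B$. For the remaining datasets, add one parameter setting that generates names and strings uniformly. □

## C Proof of Theorem 5.1

Write $g(s)=\log\binom sD$. Both $g$ and $\psi$ are increasing bijections from $[D,\infty)$ to $[0,\infty)$. Put $\Gamma=g\circ\psi^{-1}$.

**Lemma C.1.** *The function $\Gamma$ is increasing and concave, with $\Gamma(0)=0$. For $\zeta\ge0$, it satisfies $\Gamma(\zeta\kappa)\le2D\sqrt{e^\zeta-1}$.*

*Proof.* Let $\pi_i=\Pr[k>i]$. Then $\sum_{i=0}^{D-1}\pi_i=\kappa$, and

$$\psi(s)=\sum_{i=0}^{D-1}\pi_i\log\frac{s-i}{D-i},\qquad g(s)=\sum_{i=0}^{D-1}\log\frac{s-i}{D-i}.$$

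So $\psi'/g'$ is the mean of $\pi_i$ under weights proportional to $1/(s-i)$. Its derivative is $-\mathrm{Cov}(\pi_i,1/(s-i))$ under the same weights. This is nonnegative, because $\pi_i$ is nonincreasing in $i$ and $1/(s-i)$ is increasing. Thus $g'/\psi'$ is nonincreasing, and $\Gamma$ is concave.

Next, $\psi(s)\ge\kappa\log(s/D)$. Using $\log(1+u)\le\sqrt u$, we get

$$\Gamma(\zeta\kappa)\le g(De^\zeta)=\sum_{j=1}^D\log\Big(1+\frac{(e^\zeta-1)D}j\Big)\le2D\sqrt{e^\zeta-1}.\qquad\square$$

### C.1 Upper Bound

Suppose first that $\min\{x_1,x_2\}\le0$, so $s^\star=D$. Lower $\ell_2$, if necessary, until $x_2$ equals this minimum. The triple remains a target. Since $(V)_{J_a}/(D)_{J_a}\le\binom VD$, Theorem 4.1(ii) applies to every dataset with

$$B=\mathsf{name}(\ell_0)+Kg(V)-NK\min\{x_1,x_2\}.$$

Now suppose $x_1,x_2>0$, and let $s=\lfloor s^\star\rfloor$. A parameter setting consists of a name list of the size used in Appendix B, and an $s$-element list $U_a\subseteq[V]$ for each attribute. To generate a value, draw a fresh uniform $D$-subset of $U_a$, and then $C$ uniform chunks from it.

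If $U_a$ contains the words of attribute $a$, each correct first chunk has probability $1/s$. A correct value with $k$ distinct chunks has probability $D^{-C}(D)_k/(s)_k$. The expected losses are therefore $\log s\le\ell_1$ and $C\log D+\psi(s)\le\ell_2$.

A uniform $U_a$ contains these words with probability at least $\binom sD/\binom VD$. The covering argument of Appendix B gives

$$\log|\mathcal W|\le\mathsf{name}(\ell_0)+K(g(V)-g(s))+O(\log M).$$

Finally, $g(s^\star)-g(s)\le\log(D+1)=o(D)$.

### C.2 Lower Bound

We will show that

$$H(W\mid\mathcal N)\ge Kg(V)-K\,\Gamma\big((x_2)_+\big)+NK(-x_2)_+-o(KD).\tag{C.1}$$

This suffices. The first chunks form a bioD dataset with $C=1$, and $W$ is a randomized function of that dataset. So (C.1) also holds with $x_1$ in place of $x_2$ and $x\mapsto g(De^x)$ in place of $\Gamma$. Take the largest of these two bounds and zero, and add (A.2). The result is the formula in the theorem.

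If $x_2\le0$, then (C.1) follows from (A.3) and (3.1), because $e^{-N/D}\log V\to0$. So let $x_2>0$. We may assume $H(W\mid\mathcal N)\le KD\log V$, since otherwise (C.1) is immediate.

**Individual values carry little information.** Let $Y=(\mathcal N,W)$. Let $X_{i,a}$ be the $a$-value of the $i$-th name of $\mathcal N$, in a fixed order on $\mathcal N_0$. The attributes are independent of each other and of $\mathcal N$. Within an attribute, the values are independent given $\mathcal D_a$. Hence

$$H(W\mid\mathcal N)\ge\sum_aI(\mathcal D_a;Y)+\sum_{i,a}I(X_{i,a};Y\mid\mathcal D_a).\tag{C.2}$$

The average of $I(X_{i,a};Y\mid\mathcal D_a)$ over $(i,a)$ is thus at most $\eta=D\log V/N$. By hypothesis, $\sqrt\eta\log V\to0$.

By Gibbs' inequality, $\ell_2$ is at least the average of

$$H(X_{i,a}\mid Y)=I(X_{i,a};\mathcal D_a\mid Y)+C\log D-I(X_{i,a};Y\mid\mathcal D_a).$$

So the average of $I(X_{i,a};\mathcal D_a\mid Y)$ is at most $x_2+\eta$.

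**Passing to a fresh value.** Let $S_{i,a}$ be the set of chunks of $X_{i,a}$. Let $S'_a$ be the set of chunks of a fresh uniform value from $\mathcal D_a^C$, independent of $Y$ given $\mathcal D_a$.

For each $(i,a)$ separately, couple these two sets optimally given $(\mathcal D_a,Y)$. Let $\varepsilon_{i,a}$ be the probability that they differ. By the inequalities of Pinsker and Jensen, the average of $\varepsilon_{i,a}$ is at most $\sqrt\eta$.

The set $S'_a$ has at most $V^{\min\{C,D\}}$ possible values. Fano's inequality gives

$$\begin{aligned}I(S'_a;\mathcal D_a\mid Y)&\le I(S_{i,a};\mathcal D_a\mid Y)+H(S'_a\mid S_{i,a})\\&\le I(X_{i,a};\mathcal D_a\mid Y)+h(\varepsilon_{i,a})+\varepsilon_{i,a}\min\{C,D\}\log V.\end{aligned}$$

We have $\kappa\ge1$ and $\kappa\ge D(1-e^{-C/D})\ge\frac12\min\{C,D\}$. Averaging and using concavity of $h$, we get, once $\eta\le1/4$,

$$\frac1K\sum_aI(S'_a;\mathcal D_a\mid Y)\le x_2+\zeta\kappa,\qquad\zeta=\eta+h(\sqrt\eta)+2\sqrt\eta\log V=o(1).\tag{C.3}$$

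**Diversity part.** Define $s_{a,y}\ge D$ by $H(\mathcal D_a\mid Y=y)=g(s_{a,y})$. The size $k$ of $S'_a$ is independent of $(\mathcal D_a,Y)$. Given $(k,\mathcal D_a,Y)$, the set $S'_a$ is a uniform $k$-subset of $\mathcal D_a$. Lemma A.2 therefore gives

$$I(S'_a;\mathcal D_a\mid Y=y)\ge\mathop{\mathbb E}_k\Big[\log\binom{s_{a,y}}k-\log\binom Dk\Big]=\psi(s_{a,y}).$$

By Lemma C.1, $\Gamma$ is increasing, concave and subadditive. With (C.3), this yields

$$\frac1K\sum_aH(\mathcal D_a\mid Y)=\frac1K\sum_a\mathbb E\,\Gamma\big(\psi(s_{a,Y})\big)\le\Gamma(x_2+\zeta\kappa)\le\Gamma(x_2)+2D\sqrt{e^\zeta-1}.$$

The last term is $o(D)$. Since $H(\mathcal D_a)=g(V)$, substituting into (C.2) proves (C.1). □

## References

[1] Z. Allen-Zhu and Y. Li. Physics of Language Models: Part 3.3, Knowledge Capacity Scaling Laws. arXiv:2404.05405, 2024.

[2] S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16(3):277–292, 2000.

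[3] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman. Exact and approximate membership testers. In *STOC*, 1978.

[4] T.-W. Chao and H.-H. H. Yu. Kruskal–Katona-type problems via the entropy method. *Journal of Combinatorial Theory, Series B*, 169:480–506, 2024.

[5] T. Courtade and T. Weissman. Multiterminal source coding under logarithmic loss. *IEEE Transactions on Information Theory*, 60(1):740–761, 2014.

[6] M. Dietzfelbinger and R. Pagh. Succinct data structures for retrieval and approximate membership. In *ICALP*, 2008.

[7] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4):1893–1901, 1992.

[8] M. Fredman and J. Komlós. On the size of separating systems and families of perfect hash functions. *SIAM Journal on Algebraic and Discrete Methods*, 5(1):61–68, 1984.

[9] E. Friedgut. Hypergraphs, entropy, and inequalities. *American Mathematical Monthly*, 111(9):749–760, 2004.

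[10] R. Gray and A. Wyner. Source coding for a simple network. *Bell System Technical Journal*, 53(9):1681–1721, 1974.

[11] X. Gu, K. Lyu, J. Li, and J. Zhang. Data mixing can induce phase transitions in knowledge acquisition. arXiv:2505.18091, 2025.

[12] A. Guo and J. Li. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. arXiv:2602.00906, 2026.

[13] J. Morris et al. How much do language models memorize? arXiv:2505.24832, 2025.

[14] J. Wang, L. Brunswic, and B. Sengupta. What exact recall costs, and what it misses. arXiv:2612.13325, 2026.

[15] X. Wang, S. Xu, and R. Guo. The cost of compression: A rate-distortion limit on factual hallucination. arXiv:2609.12111, 2026.

[16] J. Ye, V. Feldman, and K. Talwar. Cram less to fit more: Training data pruning improves memorization of facts. Preprint, 2026.
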